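# Optimality of Polarizing-Averaging by Comparing Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the chance of posting a rating depends on its value, the posted ratings do not determine the true mean. Guo, Kong and Liu introduced the Polarizing-Averaging Aggregator (PAA) for this problem and proved that it minimizes worst-case regret as the number $n$ of raters tends to infinity.

We give a proof of a few lines. The definition of PAA already says that each of its two thresholds is the integer part of the corresponding polarized mean, and optimality then follows from one comparison of signs. The argument uses no derivatives, induction, root finding or duality. We also give short proofs of their two companion results, the exact asymptotic regret and the finite-sample guarantee. For a scale with $m$ levels, the finite-sample error improves from $O(m^2\sqrt{\ln n/n})$ to $O(m^2/n)$, with no restriction on $m$.

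## 1 Introduction

Picture a restaurant page on which 20% of the reviews give one star, 20% give four stars and 60% give five. You know only that each diner posts a review with probability at least one half. How low could the average opinion of all diners be?

A natural guess is to halve the weight of the four- and five-star reviews, which gives a mean of $3.5$. This guess can be checked at a glance. Every review below $3.5$ already has the largest weight allowed, and every review above $3.5$ has the smallest. No other weighting can give a lower mean.

Guo, Kong and Liu [9] designed an aggregator that averages two such reweighted means. They prove its optimality by solving an optimization problem over the participation probabilities. We show that the check just described succeeds for their aggregator on every input, so that problem never needs to be solved.

### 1.1 Problem Statement

We use the model of [9]. Fix $m\ge2$ and $q\in(0,1]$, and write $[m]=\{1,\dots,m\}$. An *information structure* $\theta=(\mathbf p,\mathbf g)$ consists of a distribution $\mathbf p$ on $[m]$, with mean $\mu$ and variance $\sigma^2$, and participation probabilities $\mathbf g\in[q,1]^m$.

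There are $n$ independent raters. Rater $i$ draws $x_i\sim\mathbf p$ and reports it with probability $g_{x_i}$. An aggregator $f$ knows $q$ and maps the reports to a real number. Its regret against the average of all $n$ ratings is
$$
R_n(f,\theta)=\mathbb E\Big[(f-\mu)^2-\Big(\frac1n\sum_i x_i-\mu\Big)^2\Big]=\mathbb E(f-\mu)^2-\frac{\sigma^2}{n}.
$$

**The asymptotic problem.** When $n$ is unknown and tends to infinity, the aggregator sees the exact distribution $\hat{\mathbf p}$ of a reported rating, given by $\hat p_r\propto p_rg_r$. We call $\theta$ *compatible* with $\hat{\mathbf p}$ if this proportionality holds. The regret becomes
$$
R_\infty(f,\theta)=\big(f(\hat{\mathbf p})-\mu\big)^2 .
$$
An aggregator is *optimal* if it minimizes the supremum of its regret over $\theta$.

### 1.2 Summary of Results

We reprove all three results of [9] about PAA. The proofs are self-contained and appear in full in Appendix A.

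**The asymptotic case.** Theorem 3.2 is the main theorem of [9] (their Theorem 4.2), in the strong form that PAA gives the unique minimax answer at every $\hat{\mathbf p}$. Proposition 3.3 gives the exact regret and the worst information structures (their Proposition 4.3). One displayed inequality replaces their iterative reduction to three support points and then to two.

**The finite case.** Theorem 3.4 shows that the worst-case regret of PAA is within $3(m-1)^2/(q^2n)$ of the optimum. This strengthens their Theorem 4.4, and the proof needs no concentration inequality.

## 2 Related Literature

**Robust Aggregation.** Guo, Kong and Liu [9] work in the worst-case regret framework of Arieli, Babichenko and Smorodinsky [1]. To find the extreme compatible means, they differentiate the mean in $\mathbf g$ and reduce to threshold vectors. They then prove by induction that the mean is unimodal in the threshold, and locate the turning point. At the end they remark that each extreme mean lies between its threshold and the next integer.

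We obtain this last fact first, directly from the definition, which makes the preceding steps unnecessary. We keep their pair of worst information structures, and the standard fact that the midpoint of an interval is minimax (see also [12, (1.4)]).

**Bounded Participation Bias.** The extreme means themselves are classical. Aronow and Lee [2] compute them with threshold weights. They are also the roots of two piecewise linear equations, that is, expectiles; see DeRobertis and Hartigan [8], Bellini et al. [3], Delbaen [7] and Yadlowsky et al. [13]. Bücker [5] treats a more general problem by a Neyman–Pearson reduction followed by a quasi-concave maximization. The shortest proof of the main theorem that we can assemble from this literature constructs the two roots, proves that they are the extreme means, and matches them with the formulas for PAA.

Our proof works with those formulas alone and needs neither the roots nor a representation theorem. Its termwise comparison of signs is the familiar one from the Neyman–Pearson lemma. The criterion that the weights should switch at the weighted mean is also known; for example, it is the stopping rule of Karnik and Mendel [10]. The simplification comes from noticing that the threshold tests of PAA state exactly this criterion.

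**Width and Stability.** The fractions in our proof of Proposition 3.3 are expectiles of a two-point law [7, Theorem 5]. The resulting constant can also be derived from the comparison between total variation and Hilbert's projective metric [6, Theorem 5.1].

For finite $n$, we use the observation of [2, 11] that the sample mean weighted by the true inverse participation probabilities lies between the two extreme means. We combine it with the leave-one-out stability argument from learning theory [4]. To our knowledge, the resulting $O(m^2/n)$ guarantee for PAA is new.

## 3 Rating Aggregation with Unknown Sample Size

Let $\hat{\mathbf p}$ be any distribution on $[m]$, possibly with zero entries. For weights $\mathbf w\in[q,1]^m$, define the reweighted mean
$$
M(\mathbf w)=\frac{\sum_r \hat p_r w_r\, r}{\sum_r \hat p_r w_r}.
$$

**Definition 3.1 (Polarizing-Averaging Aggregator [9]).** Let $k_1$ and $k_2$ be the largest $k\in[m]$ that pass, respectively, the tests
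$$
\sum_{r<k}(r-k)\hat p_r+q\sum_{r>k}(r-k)\hat p_r\ge0, \tag{T1}
$$
$$
q\sum_{r<k}(r-k)\hat p_r+\sum_{r>k}(r-k)\hat p_r\ge0. \tag{T2}
$$
Both exist because $k=1$ passes. Set
$$
l=M(\underbrace{1,\dots,1}_{k_1},q,\dots,q),\qquad
u=M(\underbrace{q,\dots,q}_{k_2},1,\dots,1),\qquad
f^{PAA}(\hat{\mathbf p})=\frac{l+u}{2}.
$$

For the restaurant of Section 1, we get $k_1=3$ and $l=3.5$, and $k_2=4$ and $u=4.375$.

### 3.1 Analysis of PAA in the asymptotic case

#### 3.1.1 Optimality of PAA

**Theorem 3.2.** *For every $\hat{\mathbf p}$, the compatible means are exactly the numbers $M(\mathbf w)$ with $\mathbf w\in[q,1]^m$. Their minimum is $l$ and their maximum is $u$. The value $f^{PAA}(\hat{\mathbf p})$ is the unique minimizer of the largest squared distance to a compatible mean. In particular, every aggregator $f$ satisfies*
$$
\sup_\theta R_\infty(f^{PAA},\theta)\le\sup_\theta R_\infty(f,\theta).
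$$

*Proof Sketch.* Passing (T1) at $k_1$ says that $l\ge k_1$. Failing it at $k_1+1$ says that $l<k_1+1$. So the weights defining $l$ are maximal below $l$ and minimal above it, as in the restaurant example. The same reasoning applies to $u$.

#### 3.1.2 Regret and the worst information structures

Put
$$
\Delta=\frac{(m-1)(1-q)}{2(1+q)},
$$
and consider the two information structures from [9]:

- $\theta_1$, with $\mathbf p=\frac1{1+q}(1,0,\dots,0,q)$ and $\mathbf g=(q,1,\dots,1)$;
- $\theta_2$, with $\mathbf p=\frac1{1+q}(q,0,\dots,0,1)$ and $\mathbf g=(1,\dots,1,q)$.

**Proposition 3.3.** *For every $\hat{\mathbf p}$ we have $u-l\le2\Delta$. Moreover,*
$$
\sup_\theta R_\infty(f^{PAA},\theta)=R_\infty(f^{PAA},\theta_1)=R_\infty(f^{PAA},\theta_2)=\Delta^2 .
$$

*Proof Sketch.* A reweighted mean is determined by the total weighted distances to the two ends of the scale. Each total lies between $q$ times its unweighted value and that value itself, which bounds $u-l$. The structures $\theta_1,\theta_2$ produce identically distributed reports and attain the bound.

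### 3.2 Analysis of PAA in the finite case

For finite $n$, PAA is applied to the empirical distribution of the reports. If there are no reports, let it return any fixed number in $[1,m]$.

**Theorem 3.4.** *For every $n\ge1$ and every aggregator $f$, even one that knows $n$,*
$$
\sup_\theta R_n(f^{PAA},\theta)\le\Delta^2+\frac{2(m-1)^2}{q^2n},
\qquad
\sup_\theta R_n(f,\theta)\ge\Delta^2-\frac{(m-1)^2}{4n}.
$$
*Hence the worst-case regret of PAA exceeds that of $f$ by at most $3(m-1)^2/(q^2n)$.*

*Proof Sketch.* On every nonempty sample, PAA is within $\Delta$ of the correctly weighted sample mean. So its weighted squared error on the sample is within $\Delta^2$ of the least possible. One more rater moves PAA by $O(m/n)$ on average, so the same holds for a fresh rating up to $O(m^2/n)$. The lower bound comes from $\theta_1$ and $\theta_2$.

Thus PAA is also optimal if the limit $n\to\infty$ is taken after the supremum over $\theta$.

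As in [9], the $O(\cdot)$ notation treats $q$ as fixed, and some dependence on $q$ is unavoidable. Take $q=n^{-2}$, $\mathbf p=(1-n^{-1/2},0,\dots,0,n^{-1/2})$ and $\mathbf g=(q,1,\dots,1)$. PAA then returns $m$ with probability tending to one, so its regret tends to $(m-1)^2$. The constant answer $(m+1)/2$ always has regret at most $(m-1)^2/4$.

## 4 Conclusion

The threshold tests that define PAA also certify its optimality. The resulting description of $l$ and $u$ as extreme reweighted means then gives the exact asymptotic regret and an $O(m^2/n)$ finite-sample guarantee.

We have not optimized the dependence on $q$ in Theorem 3.4. Nor have we studied the Balanced Extremes Aggregator, which [9] proposes for known $n$ and whose near-optimality is supported there numerically. Both are natural subjects for further work.

## A Omitted Proofs

**Proof of Theorem 3.2.** Let $\mathbf v$ be the weight vector that defines $l$. For every real $t$, the sum $\sum_r\hat p_rv_r(r-t)$ has the sign of $l-t$. At $t=k_1$ and at $t=k_1+1$, this sum is the left side of (T1) with $k=t$, because the term $r=t$ vanishes. By the choice of $k_1$,
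$$
k_1\le l<k_1+1 .
$$
(If $k_1=m$, the second inequality holds because $l\le m$.)

Now let $\mathbf w\in[q,1]^m$. The numbers $w_r-v_r$ and $r-l$ are both nonpositive for $r\le k_1$ and both nonnegative for $r>k_1$. Since $\sum_r\hat p_rv_r(r-l)=0$,
$$
\sum_r\hat p_rw_r(r-l)=\sum_r\hat p_r(w_r-v_r)(r-l)\ge0 .
$$
That is, $M(\mathbf w)\ge l$. For the weights that define $u$, test (T2) gives $k_2\le u<k_2+1$ in the same way. The signs of $w_r-v_r$ are now reversed, so $M(\mathbf w)\le u$. Both bounds are attained, by the definitions of $l$ and $u$.

The substitution $w_r=q/g_r$ is a bijection of $[q,1]^m$ onto itself, and it turns $\hat p_r\propto p_rg_r$ into $p_r\propto\hat p_rw_r$. So the compatible means are exactly the numbers $M(\mathbf w)$. For every real $y$, therefore,
$$
\max_{\theta\text{ compatible with }\hat{\mathbf p}}(y-\mu)^2=\Big(\Big|y-\frac{l+u}2\Big|+\frac{u-l}2\Big)^2 .
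$$
The unique minimizer is $y=f^{PAA}(\hat{\mathbf p})$. Taking the supremum over $\hat{\mathbf p}$ gives the last claim. ∎

**Proof of Proposition 3.3.** Let $a=\sum_r\hat p_r(r-1)$ and $b=\sum_r\hat p_r(m-r)$. These are nonnegative, and $a+b=m-1>0$. For $\mathbf w\in[q,1]^m$, put
$$
A=\sum_r\hat p_rw_r(r-1)\in[qa,a],\qquad B=\sum_r\hat p_rw_r(m-r)\in[qb,b].
$$
Then $\frac{M(\mathbf w)-1}{m-1}=\frac{A}{A+B}$, which is nondecreasing in $A$ and nonincreasing in $B$. Hence
$$
\frac{u-l}{m-1}\le\frac{a}{a+qb}-\frac{qa}{qa+b}
=\frac{(1-q^2)\,ab}{(1+q)^2ab+q(a-b)^2}\le\frac{1-q}{1+q}.
$$
So $u-l\le2\Delta$, and Theorem 3.2 gives $R_\infty(f^{PAA},\theta)\le\Delta^2$ for all $\theta$.

Under both $\theta_1$ and $\theta_2$, a rater reports $1$ with probability $q/(1+q)$, reports $m$ with the same probability, and is otherwise silent. Their means are $\frac{1+qm}{1+q}$ and $\frac{q+m}{1+q}$. These differ by $2\Delta$ and lie in the same interval $[l,u]$, so they are its endpoints. The midpoint is at distance $\Delta$ from each. ∎

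**Proof of Theorem 3.4.** *Lower bound.* We just saw that $\theta_1$ and $\theta_2$ give the same law of reports, and that their means $\mu_1,\mu_2$ differ by $2\Delta$. Since $(f-\mu_1)^2+(f-\mu_2)^2\ge2\Delta^2$, one of the two has $\mathbb E(f-\mu)^2\ge\Delta^2$. Now subtract $\sigma^2/n\le(m-1)^2/(4n)$.

*Upper bound.* Fix $\theta$ and add an independent rater, numbered $0$. Let $F$ be the output of PAA on raters $1,\dots,n$, and let $F^+$ be its output on raters $0,\dots,n$. Define
$$
W_i=\frac{\mathbf 1\{i\text{ reports}\}}{g_{x_i}},\qquad
\phi_i(t)=W_i\big[(t-x_i)^2-(\mu-x_i)^2\big].
$$
Since $\mathbb E[W_i\mid x_i]=1$, we have $\mathbb E\phi_i(t)=(t-\mu)^2$ for each fixed $t$. Rater $0$ is independent of $F$, so
$$
R_n(f^{PAA},\theta)\le\mathbb E(F-\mu)^2=\mathbb E\phi_0(F).
$$

**First Step: $\mathbb E\phi_0(F^+)\le\Delta^2$.** Suppose that at least one of the $n+1$ raters reports, and let $H=\sum_{i=0}^nW_ix_i\big/\sum_{i=0}^nW_i$. This is $M(\mathbf w)$ for the empirical distribution of their reports, with $w_r=q/g_r$. Theorem 3.2 and Proposition 3.3 give $|F^+-H|\le\Delta$. Expanding the squares around $H$,
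$$
\sum_{i=0}^n\phi_i(F^+)=\big[(F^+-H)^2-(\mu-H)^2\big]\sum_{i=0}^nW_i\le\Delta^2\sum_{i=0}^nW_i .
$$
If nobody reports, the two outer expressions are both zero. Take expectations and divide by $n+1$. The claim follows because $F^+$ is symmetric in the raters.

**Second Step: replacing $F^+$ by $F$.** Let $N$ be the number of reports among raters $1,\dots,n$. We claim that
$$
|F-F^+|\le\frac{m-1}{1+qN}\le\frac{m-1}{q(N+1)} .
$$
For $N=0$ this holds because $F,F^+\in[1,m]$. For $N\ge1$, fix $\mathbf w\in[q,1]^m$. The old reports have total weight at least $qN$, and a new report has weight at most $1$. So rater $0$ moves $M(\mathbf w)$ by at most $(m-1)/(1+qN)$. The same bound then holds for the minimum $l$ and the maximum $u$ over $\mathbf w$, and hence for their midpoint.

The function $\phi_0$ is $2(m-1)W_0$-Lipschitz on $[1,m]$. The weight $W_0$ has mean $1$ and is independent of $N$, which is binomial with parameters $n$ and $\gamma=\sum_rp_rg_r\ge q$. Therefore
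$$
\mathbb E\big[\phi_0(F)-\phi_0(F^+)\big]
\le\frac{2(m-1)^2}{q}\,\mathbb E\frac1{N+1}
=\frac{2(m-1)^2}{q}\cdot\frac{1-(1-\gamma)^{n+1}}{(n+1)\gamma}
\le\frac{2(m-1)^2}{q^2n},
$$
where the equality uses $\binom nj\frac1{j+1}=\binom{n+1}{j+1}\frac1{n+1}$. Adding the two steps proves the upper bound. ∎
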